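# The Square-Root Limit of Transmission Scheduling for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transmission scheduling for asynchronous federated learning (FL) when $W$ of $U$ devices can upload in each round. We ask how close an efficient scheduler can come to the optimal latency of the training data, and how much it gains from knowing the statistics of the data arrivals. For general arrivals, the best approximation ratio has exponent $1/2$ in $U/W$. We develop an algorithm, called SALSA, that needs no a priori information about the arrivals. Under independent fading and transmission failures, it is within a factor $\tilde O(\sqrt{U/W})$ of a scheduler that knows all future arrivals. Conversely, approximating the optimal causal policy within $(U/W)^{1/2-\zeta}$ is PSPACE-hard for every $\zeta>0$, even with perfect channels and perfect statistical information. The proof also shows that multistage stochastic linear programming with decision-independent data is PSPACE-hard to approximate.

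## I. Introduction

In asynchronous FL, devices keep training on newly arrived data while they wait for the wireless channel. One successful upload carries everything that a device has accumulated. The access point (AP) can therefore save radio resources by making a device wait, but the update becomes stale in the meantime.

Lee and Lee [1] expressed this trade-off by an *effectivity score* and formulated the asynchronous learning-aware transmission scheduling (ALS) problem. For stationary Poisson arrivals, they proposed a greedy policy when the rates are known and Bayesian versions when they are not. However, the greedy policy can be a factor $\Omega(U)$ from the optimal latency (Remark 1), which is the order that round robin already guarantees. Moreover, arrivals may vary over time, and one event may generate data at many devices. It thus remains to determine what an efficient scheduler can guarantee and what a priori information is worth.

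With perfect channels and $W=1$, the ALS problem is broadcast scheduling for average response time, with devices as pages and samples as requests. If all arrivals are known, there is an $\tilde O(\log^{3/2}U)$-approximation and an $\Omega(\log^{1/2-\zeta}U)$ hardness result [2]. If nothing is known, the competitive ratio is $\Omega(U)$ for deterministic algorithms [3] and $\Omega(\sqrt U)$ for randomized ones [4]. It becomes constant with extra speed [5], [6]. These online lower bounds use a clairvoyant benchmark. They leave open whether an AP that knows the statistics can nearly match the best *causal* policy. For a throughput objective, this is possible within a factor of two [7].

PSPACE-hardness is known for restless bandits [8], for approximating stochastic satisfiability [9], and for approximating optimal online matching within some constant [10]. These reductions rely on discrete decisions. In the ALS problem, a scheduler that may lose a large factor can spread its uploads over many devices and act fractionally. A reduction must therefore remain hard after linear relaxation.

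**Table I. Comparison with related works on latency**

| | Arrival information | Fading | Extra speed | Result |
|---|---|---|---|---|
| [2] | Realization | No | No | Polylogarithmic ratio |
| [4] | None | No | No | $\Omega(\sqrt U)$ against a clairvoyant policy |
| [5], [6] | None | No | Yes | Constant ratio |
| Theorem 1 | None | Yes | No | Ratio $\tilde O(\sqrt{U/W})$ |
| Theorem 3 | Statistics | Not needed | No | $(U/W)^{1/2-\zeta}$ is hard against a causal policy |

Our contributions are as follows.

- First, we develop SALSA, which attains the ratio $\tilde O(\sqrt{U/W})$ for every arrival sequence under observed fading and random failures.
- Second, we construct a covering game that is PSPACE-hard even when the player may move fractionally.
- Third, we embed this game in the ALS problem. As a result, perfect a priori information does not allow an efficient scheduler to improve the exponent of SALSA, unless BPP = PSPACE.

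Section II describes the network, and Section III formulates the problem. Section IV develops SALSA, Section V gives the matching limit, and Section VI concludes. The proofs are in the appendices.

## II. Wireless Distributed Learning Network with General Arrivals

### A. Channels and Uploads

We use the upload model of [1]. At the start of round $t$, device $u\in\{1,\dots,U\}$ holds $n_u^t$ undelivered samples, with $n_u^1=0$. Its channel gain determines a success probability $p_u^t\in[0,1]$. The AP observes all $n_u^t$ and $p_u^t$ and schedules at most $W\le U$ devices.

During the round, $m_u^t$ samples arrive at device $u$. A scheduled device succeeds independently with probability $p_u^t$, and then all its $n_u^t+m_u^t$ samples are *delivered*. The AP knows every $m_u^t$ by the start of round $t+1$. Requiring exactly $W$ scheduled devices would change nothing, since additional uploads never delay a sample.

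The variables $p_u^t$ are independent over $u$ and $t$, and independent of the arrivals. For each $u$, they have a fixed, known distribution with finite support and mean at least $1/\kappa$. We regard $\kappa\ge1$ as a constant. The channels are *perfect* if $p_u^t=1$ always.

### B. Data Arrivals

An *arrival sequence* is any array $(m_u^t)$ of nonnegative integers with finite sum, fixed independently of the scheduler's random choices.

A *scenario instance* describes random arrivals. For each round $t\le T$, it gives an explicit list of rate vectors. One vector is drawn uniformly from the list, independently over rounds, and is revealed at the end of the round. Given these vectors, the $m_u^t$ are independent Poisson variables with the specified rates. The model of [1] has a single vector, which is the same in all rounds. Scheduling continues after round $T$ until all samples are delivered.

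## III. Problem Formulation

The effectivity score of a round is the number of delivered samples minus $\gamma$ times the number left waiting, where $0<\gamma<1$ [1]. A sample that arrives in round $t$ and is delivered in round $t'$ has *latency* $t'-t+1$.

Let $C(\pi)$ be the expected total latency under policy $\pi$, and let $\Lambda$ be the expected number of samples. The expected total score is
$$\Lambda-\gamma\,(C(\pi)-\Lambda).\tag{1}$$
Hence, the ALS problem is to minimize $C(\pi)$. Note that $C(\pi)\ge\Lambda$.

For a scenario instance, $C^*$ denotes the infimum of $C(\pi)$ over causal policies that know the instance. A scheduler has *ratio* $\rho$ if its cost is at most $\rho C^*$. It is *efficient* if it makes each decision in randomized time polynomial in the size of the instance and the history. A *clairvoyant* policy also knows the entire arrival sequence, but not the future channels or transmission outcomes.

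*Remark 1.* Theorem 2 of [1] asserts that, for stationary rates $\theta_u$, it is optimal in the long run to schedule the largest values of $p_u^t(n_u^t+\theta_u)$. The usual example against serving the most requested page [3] disproves this. Take perfect channels, $W=1$, $\theta_1=U^2$, and $\theta_u=1$ for $u\ge2$. The greedy policy serves $u\ge2$ only when $n_u^t\ge U^2-1$. Its mean total backlog is thus $\Omega(U^3)$, and its mean latency is $\Omega(U)$. Serving device 1 in odd rounds and the other devices cyclically in even rounds gives mean latency at most 4.

## IV. SALSA: Scheduling without Information on the Arrivals

The shadow-based ALS algorithm (SALSA) controls a slightly faster imaginary network and follows it with the real one. It balances weight classes as in Bansal and Dhamdhere [11], and uses a max-weight rule in the tradition of [12]. Let
$$\epsilon=\frac{1}{8\lceil\sqrt{U/W}\rceil}.$$

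### A. Tags and Prices

Let $\xi$ be an infinite string of fair bits, drawn as needed. Its first $h$ bits, least significant first, define $\xi \bmod 2^h$. The $j$-th sample of a device gets the *tag* $2^h$, where $h$ is the largest integer in $[0,\log_2 j]$ with $j\equiv\xi\pmod{2^h}$.

For a price $z\ge0$, define $\Gamma_u(z)>0$ by the reservation-value equation (compare [13])
$$\mathbb E\big[(p_u^t\,\Gamma_u(z)-z)^+\big]=2\kappa.\tag{2}$$
For a set $S$ of devices, define
$$\psi(S)=\max_{z\ge0}\Big\{\sum_{u\in S}\Gamma_u(z)-\frac{Wz^2}{2}\Big\},\tag{3}$$
and let $z(S)$ be the maximizer. The functions $\Gamma_u$ are concave and piecewise linear, with the explicit form given in Appendix A. Thus, $z(S)$ is unique and computable in polynomial time.

### B. Shadow Network

The shadow network keeps its own backlog for each device. A device with a nonempty shadow backlog belongs to the list $S_g$, where $g$ is the largest tag in that backlog. A device that enters a list, including by moving from another list, is placed at the tail. A newly arrived sample of tag $g$ that caused the entry is its *ticket*. The *index* of $u\in S_g$ is
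$$I_u=g\,\Gamma_u(z(S_g)).$$

A *step* uses a fresh channel vector $(p_u)$. The first $\lceil|S_g|/2\rceil$ devices of each list are eligible. The $W$ eligible devices with the largest $p_uI_u$, or all of them if there are fewer, are assigned to slots $1,\dots,W$. Each succeeds with probability $p_u$, in which case its shadow backlog is emptied.

*Shadow round* $t$ inserts the arrivals of round $t$ and performs one step. Independently with probability $\epsilon$, it performs a second step.

### C. Execution in the Real Network

The AP saves time by simulating some shadow transmissions internally. It also gives the affected devices additional chances to upload. A device is *flagged* if its most recent shadow success was simulated.

**Algorithm 1 (SALSA).** The steps of shadow round $t$ become available at the start of real round $t+1$. Each step has two independent *labels*: a coin that declares it skipped with probability $4\epsilon$, and a uniformly random injection $\iota:\{1,\dots,W\}\to\{1,\dots,2U\}$. In each real round, the AP processes available steps in order until it has executed one unskipped step or none remains.

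1. For a skipped step, simulate the channel vector and all outcomes.
2. For an unskipped step, use the real channel vector and treat each slot $l$ as follows.
   - If $\iota(l)$ is a flagged device, schedule it and simulate the shadow outcome of slot $l$.
   - Otherwise, schedule the device assigned to slot $l$, if any, and use its real outcome in the shadow network.
3. After each step, update the lists and flags.

A device scheduled in two slots transmits once. SALSA is efficient, and it uses neither the arrival rates nor the horizon.

**Theorem 1.** *Consider any arrival sequence with at most $B\ge1$ samples per device, and let $\ell=1+\log_2B$. For every clairvoyant policy $\pi$,*
$$C(\mathrm{SALSA})\le 1500\,\kappa^2\ell^2\sqrt{U/W}\;C(\pi).$$
*On a scenario instance in which the sum of the rates over all devices and rounds never exceeds $\mu$, SALSA has ratio $O\big(\sqrt{U/W}\,\log^2(U+\mu+1)\big)$.*

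*Proof:* See Appendix A. ∎

## V. The Limit of Scheduling with Perfect a Priori Information

### A. A Fractional Covering Game

A *covering game* has pairwise disjoint finite alphabets
$$\Sigma_1,R_1,\Sigma_2,\dots,R_{k-1},\Sigma_k$$
and an explicit family $\mathcal Q$ of *tests*, which are subsets of their union. In move $i$, the player chooses a probability vector $(y_a)_{a\in\Sigma_i}$ using the past and private randomness. If $i<k$, a uniform *coin* $r_i\in R_i$ is then drawn independently of the past, and we set $y_a=\mathbf 1\{a=r_i\}$ for $a\in R_i$.

With $y(Q)=\sum_{a\in Q}y_a$, the *deficit* is
$$\Delta=\max_{Q\in\mathcal Q}\,(1-y(Q))^+.$$
A strategy is *pure* if it always chooses point masses.

**Theorem 2.** *From a quantified Boolean formula, one can construct in polynomial time a covering game with the following properties. If the formula is true, some pure strategy always has $\Delta=0$. If it is false, every strategy has $\mathbb E[\Delta]\ge1/(2k+2)$.*

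*Proof:* See Appendix B. ∎

The game encodes the interactive proof for PSPACE [14]–[16]. The point is that its soundness can be checked by linear inequalities on the marginal distribution of each message.

*Remark 2.* Minimizing $\mathbb E[\Delta]$ is a multistage stochastic linear program. Its only random data are right-hand sides, which are independent over stages and of the decisions. By Theorem 2, such programs are PSPACE-hard to approximate within any factor, or within a sufficiently small inverse-polynomial additive error. Dyer and Stougie [17] proved PSPACE-hardness with decision-dependent distributions. The decision-independent case was left open there and in [18].

### B. Hardness of the ALS Problem

**Theorem 3.** *Fix $W\ge1$ and $0<\zeta<1/2$. Consider scenario instances with perfect channels whose horizon, rates, and list lengths are polynomially bounded in $U$.*

1. *It is PSPACE-hard to distinguish $C^*\le2\Lambda$ from $C^*>2(U/W)^{1/2-\zeta}\Lambda$.*
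2. *Unless BPP = PSPACE, no efficient scheduler has ratio $(U/W)^{1/2-\zeta}$ on these instances, even if it is given the instance.*

*Proof:* See Appendix C. ∎

On these instances, SALSA has ratio $O(\sqrt{U/W}\log^2U)$, so the exponent $1/2$ is tight. In terms of the score (1), take $\zeta=1/8$ and $\gamma=(U/W)^{-1/4}$. It is then PSPACE-hard to decide whether the optimal score is at least $(1-\gamma)\Lambda$ or is negative.

## VI. Conclusion and Future Work

We determined the exponent of the best efficient approximation ratio for the ALS problem with general arrivals. It is $1/2$ whether the AP knows the arrival statistics perfectly or not at all, and independent fading does not increase it. These results concern the scheduling objective, not the loss of the trained model.

Our hard instances use time-varying rates and scenarios shared among devices. We do not determine the best ratio for independent devices, including the stationary case of [1]. It also remains to treat unknown or correlated channel distributions.

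## Appendix A: Proof of Theorem 1

We first record two properties of the tags. They take at most $\ell$ values, and each has expectation at most $\sum_{0\le h\le\log_2B}2^h2^{-h}\le\ell$.

Also, any $n$ consecutive samples of a device contain a tag larger than $n/4$. Indeed, let $2^h$ be the largest power of two not exceeding $\lceil n/2\rceil$. The last $\lceil n/2\rceil$ samples have indices at least $2^h$, and one of these indices is congruent to $\xi$ modulo $2^h$.

**Lemma 1.** *Each $\Gamma_u$ is concave and piecewise linear, with slopes in $[1,\kappa]$ and $\Gamma_u(0)\le2\kappa^2$. Moreover, for $u\notin S$,*
$$\frac{|S|}{W}\le z(S)\le\frac{\kappa|S|}{W},\qquad 0\le z(S\cup\{u\})-z(S)\le\frac\kappa W,\tag{4}$$
$$\Gamma_u(z(S))\le\psi(S\cup\{u\})-\psi(S)\le\Gamma_u(z(S\cup\{u\})).\tag{5}$$

*Proof:* Write $p=p_u^t$. Equation (2) is equivalent to
$$\Gamma_u(z)=\min_A\frac{2\kappa+z\,\mathbb P[A]}{\mathbb E[p\mathbf 1_A]},$$
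where $A$ ranges over the events $\{p\ge a\}$ of positive probability. The slopes are $1/\mathbb E[p\mid A]\in[1,\kappa]$, and $\Gamma_u(0)=2\kappa/\mathbb E[p]$.

With right derivatives, $z(S)$ is the least $z\ge0$ such that $\sum_{v\in S}\Gamma_v'(z)\le Wz$. The left side is nonincreasing and each term lies in $[1,\kappa]$, which gives (4). Substituting the maximizer for each of the two sets into (3) for the other set gives (5). ∎

**Lemma 2.** *The expected total latency in the shadow network, measured in shadow rounds, satisfies $C_{\rm sh}\le44\kappa^2\ell^2C(\pi)/\epsilon$.*

*Proof:* Assume $C(\pi)<\infty$. Run $\pi$ on its own channels, independently of the shadow network and the tags. In each round, let the arrivals come first, then the action of $\pi$, and then the shadow steps.

Let $H_t$ be the total tag of the samples pending under $\pi$ just before it acts in round $t$, and let $H=\sum_tH_t$. Then $H$ is the sum over samples of the tag times the latency under $\pi$. Hence, $\mathbb E[H]\le\ell C(\pi)$.

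Call a listed device *marked* if $\pi$ has delivered its ticket. Let $S_g^\circ$ be the set of marked devices in $S_g$, and define
$$\Phi=\sum_g g\,\psi(S_g^\circ),\qquad \lambda=\max_g\,g\,z(S_g).$$
The potential $\Phi$ is nonnegative and starts at zero. Let $\lambda_t$ and $\lambda_t'$ be the values of $\lambda$ just before and just after the first step of shadow round $t$. After the arrivals of round $t$, the tickets of the unmarked devices have total tag at most $H_t$.

*1) Arrivals.* A device that enters a list is unmarked. Since $\psi$ is increasing by (5), arrivals do not increase $\Phi$.

*2) Action of $\pi$.* By (4) and (5), marking $v\in S_g$ increases $\Phi$ by at most $I_v$. Also,
$$p_v^tI_v\le\lambda_t+g\big(p_v^t\Gamma_v(z(S_g))-z(S_g)\big)^+.$$
Sum the first term over the at most $W$ scheduled devices, and the second over all unmarked devices. By (2), the conditional expected increase of $\Phi$ is at most $W\lambda_t+2\kappa H_t$.

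*3) Index collected in a step.* We claim that, given the state before a step,
$$\mathbb E\Big[\sum_{u\text{ succeeds}}I_u\Big]\ge W\lambda.\tag{6}$$
We use the threshold argument for prophet inequalities [19]. Choose $g$ attaining $\lambda$, and let $z=z(S_g)$. For the eligible devices of $S_g$, the variables $X_u=p_u\Gamma_u(z)$ are independent. By (2) and (4),
$$\sum_u\mathbb E[(X_u-z)^+]\ge\kappa|S_g|\ge Wz.$$
Scan these devices in order and accept those with $X_u>z$ until $W$ are accepted. Let $a$ be the probability that $W$ are accepted. The event that a slot is free when $u$ is reached is independent of $X_u$ and has probability at least $1-a$. The expected accepted sum is therefore at least
$$aWz+(1-a)\sum_u\mathbb E[(X_u-z)^+]\ge Wz.$$
The shadow rule maximizes $\sum p_uI_u$, so multiplying by $g$ proves (6).

*4) Decrease of $\Phi$ in a step.* Remove the successful devices one at a time. Here, $S_g$ and $I_u$ refer to the start of the step. Let $u\in S_g$ succeed, and let $\tau\ge1$ be the latency of its ticket under $\pi$. We claim that its removal decreases $\Phi$ by at least
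$$I_u-\frac{2\kappa^2H_t}{W}-4\kappa^2g\tau.\tag{7}$$
Let $n$ be the number of unmarked devices in $S_g$, so that $gn\le H_t$.

Suppose that $u$ is marked. After its removal, the marked set lacks at most $n+W$ members of $S_g$. By Lemma 1, the decrease is at least $I_u-g\kappa^2(n+W)/W$, which implies (7).

Suppose that $u$ is unmarked, so that the decrease is zero. Since $u$ is eligible, at least half of $S_g$ stands at or behind it. The tickets of these devices arrived no earlier than that of $u$, which is still pending under $\pi$. Thus, at most $W\tau$ of these devices are marked, and $|S_g|\le2(n+W\tau)$. Lemma 1 gives
$$I_u\le g\Big(2\kappa^2+\frac{\kappa^2|S_g|}{W}\Big)\le\frac{2\kappa^2H_t}{W}+4\kappa^2g\tau,$$
which again proves (7).

*5) Summation.* A shadow round has at most $2W$ successes, and each ticket is removed at most once. The two error terms in (7) therefore sum to at most $8\kappa^2H$. By (4), we also have $W\sum_t(\lambda_t-\lambda_t')\le\kappa H$. For every finite $T'$, the preceding bounds give
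$$0\le\sum_{t\le T'}\mathbb E\big[W\lambda_t+2\kappa H_t-W\lambda_t-\epsilon W\lambda_t'\big]+8\kappa^2\mathbb E[H].$$
Letting $T'\to\infty$, we obtain
$$\epsilon W\sum_t\mathbb E[\lambda_t]\le11\kappa^2\ell\,C(\pi).$$
A device in $S_g$ has fewer than $4g$ shadow samples. By (4), the total shadow backlog after the arrivals of round $t$ is thus at most $4\sum_gg|S_g|\le4\ell W\lambda_t$. Summing over $t$ proves the lemma. ∎

**Lemma 3.** *For an arrival sequence with $N$ samples,*
$$C(\mathrm{SALSA})\le2C_{\rm sh}+(2+32\kappa\epsilon U/W)N.$$

*Proof:* Whatever the labels are, each step receives a fresh channel vector and fresh outcomes with the prescribed distributions. Hence, the shadow trajectory has the law analyzed in Lemma 2 and is independent of the labels.

Condition on this trajectory. We show by induction over steps that every slot is simulated with probability at most $8\epsilon$. A device with no earlier shadow success is not flagged. Any other device is flagged exactly when one specified earlier slot was simulated, which has probability at most $8\epsilon$. The current slot is therefore simulated with probability at most
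$$4\epsilon+U\cdot\frac1{2U}\cdot8\epsilon=8\epsilon.$$

Now remove the conditioning, and consider a sample that arrives in round $t$ and has shadow latency $\tau'$. It leaves the shadow network within $2\tau'$ steps. If that success is real, the sample is delivered by then. Otherwise, which has probability at most $8\epsilon$, its device stays flagged at least until the sample is delivered. Each later step then delivers it with conditional probability at least
$$(1-4\epsilon)\cdot\frac{W}{2U}\cdot\frac1\kappa\ge\frac{W}{4\kappa U},$$
because $\iota$ is independent of the channel. The number $D$ of additional steps therefore satisfies $\mathbb E[D]\le32\kappa\epsilon U/W$.

Let $Y_t$ count the unskipped steps of shadow rounds before $t$ that remain unexecuted at the end of real round $t$. Then $Y_1=0$ and $Y_{t+1}=(Y_t+A_t-1)^+$, where the numbers $A_t\in\{0,1,2\}$ of unskipped steps are i.i.d. We have
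$$\mathbb P[A_t=2]\le\epsilon,\qquad\mathbb P[A_t=0]\ge4\epsilon(1-\epsilon)\ge2\epsilon.$$
This birth–death chain is dominated by its stationary distribution, which is geometric with ratio at most $1/2$. Hence, $\mathbb E[Y_t]\le1$.

The $j$-th step counted from the start of shadow round $t$ is available by real round $t+j$. By induction on $j$, it is processed by round $t+Y_t+j$. The real latency of the sample is thus at most $1+Y_t+2\tau'+D$. Summing over samples proves the lemma. ∎

Since $N\le C(\pi)$, Lemmas 2 and 3 give the factor
$$\frac{88\kappa^2\ell^2}{\epsilon}+2+\frac{32\kappa\epsilon U}{W}\le1500\,\kappa^2\ell^2\sqrt{U/W}.$$

For a scenario instance, let $N$ be the realized number of samples and $C^\circ$ the clairvoyant optimum for the realized sequence. Then $\mathbb E[C^\circ]\le C^*$, and round robin shows that $C^\circ\le\kappa UN$. When $N\ge1$, apply the first claim with $B=N$, and note that $\ell^2\le4N$.

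Given the scenarios, $N$ is Poisson with mean at most $\mu$, so $\mathbb E[N^3]\le(\mu+2)^2\Lambda$. Splitting at $B_1=U(\mu+2)^2$ gives
$$\mathbb E[\ell^2C^\circ]\le(1+\log_2B_1)^2C^*+\frac{4\kappa U\,\mathbb E[N^3]}{B_1}\le\big((1+\log_2B_1)^2+4\kappa\big)C^*.$$
This proves the second claim.

## Appendix B: Proof of Theorem 2

Deciding a prenex quantified 3-CNF formula is PSPACE-complete [20]. We may assume that each variable occurs at most three times. To achieve this, replace the occurrences of each variable $x$ by new innermost existential variables $x^{(1)},\dots,x^{(j)}$, and add the implications $x\to x^{(1)}\to\dots\to x^{(j)}\to x$. Let the resulting formula have variables $x_1,\dots,x_n$, quantifiers $\mathsf Q_1,\dots,\mathsf Q_n$, and $s$ clauses.

*1) Arithmetization.* We follow Shen [16]. Write the operator sequence
$$\mathsf Q_1\,L_1\;\mathsf Q_2\,L_1L_2\;\cdots\;\mathsf Q_n\,L_1\cdots L_n$$
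as $O_1,\dots,O_d$. Each operator acts on the variable given by its subscript in the display, and we denote the variable of $O_i$ by $x_{\nu(i)}$. Let $\mathbb F$ be a field of prime order $q\in[6d,12d]$. For a univariate polynomial $w$ and $b\in\mathbb F$, define
$$\begin{aligned}\forall(w,b)&=w(0)w(1),\\ \exists(w,b)&=1-(1-w(0))(1-w(1)),\\ L(w,b)&=(1-b)w(0)+b\,w(1).\end{aligned}$$

For clause $c$, let $K_c=1-\prod(1-l)$, where the product is over its literals $l$, written as $x_j$ or $1-x_j$. Set $f_d=\prod_cK_c$ and
$$f_{i-1}(\mathbf b)=O_i\big(f_i(\mathbf b|_{\nu(i)\leftarrow X}),\,b_{\nu(i)}\big),\tag{8}$$
where $\mathbf b|_{j\leftarrow X}$ is $\mathbf b$ with coordinate $j$ replaced by the indeterminate $X$.

Linearization preserves values on Boolean points, so $f_0$ is the truth value of the formula. Every $f_i$ has degree at most three in each variable. Indeed, this holds for $f_d$, linearization raises no degree, and each quantifier is applied to a multilinear polynomial.

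*2) Moves.* Let $k=d+s+1$. Every $R_i$ is a copy of $\mathbb F$. For $i\le d$, $\Sigma_i$ is a copy of the polynomials of degree at most three over $\mathbb F$. For $i>d$, it is a copy of $\mathbb F$.

Let $\mathbf b^0=\mathbf 0$ and $\mathbf b^i=\mathbf b^{i-1}|_{\nu(i)\leftarrow r_i}$ for $i\le d$. Each coordinate of $\mathbf b^i$ is either zero or one specified coin. Define the *honest* moves by
$$w_i^*(X)=f_i(\mathbf b^{i-1}|_{\nu(i)\leftarrow X})\quad(i\le d),\qquad w_{d+c}^*=\prod_{c'=c}^{s}K_{c'}(\mathbf b^d)\quad(1\le c\le s+1).$$
Each honest move depends only on earlier coins. By (8), whether or not the formula is true, consecutive honest moves satisfy the following *links*:
$$\begin{aligned}w_i(r_i)&=O_{i+1}(w_{i+1},b^i_{\nu(i+1)})&&(i<d),\\ w_d(r_d)&=w_{d+1},\\ w_{d+c}&=K_c(\mathbf b^d)\,w_{d+c+1}&&(1\le c\le s).\end{aligned}$$
Each link involves at most three coins.

*3) Tests.* The initial test is $\{w\in\Sigma_1:O_1(w,0)=1\}$, and the final test is $\{1\}\subseteq\Sigma_k$. In addition, consider each link between moves $i$ and $i+1$, each assignment to its coins, and each $w'\in\Sigma_{i+1}$. We include the test consisting of

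- all symbols in the alphabets of these coins other than the assigned values;
- all symbols of $\Sigma_{i+1}$ other than $w'$;
- all $w\in\Sigma_i$ for which the link holds with $w'$ and the assigned values.

There are $O(kq^7)$ tests, so the construction takes polynomial time. Honest play meets every link test and the final test. If the formula is true, it also meets the initial test, and $\Delta=0$.

*4) False formulas.* Fix any strategy, and let $\alpha_i$ be the mass that it puts on $w_i^*$ in move $i$. Since $O_1(w_1^*,0)=f_0=0$, the initial test gives $\alpha_1\le\Delta$. The final test gives $\alpha_k\ge1-\Delta$.

For each link, take the test given by the actual coins and $w'=w_{i+1}^*$. Its coin symbols have mass zero, so
$$\alpha_{i+1}\le\Delta+y\big(\{w\in\Sigma_i:\text{the link holds for }w,\ w_{i+1}^*\}\big).$$
For $i>d$, the set on the right is $\{w_i^*\}$. For $i\le d$, it is $\{w:w(r_i)=w_i^*(r_i)\}$. In that case, both move $i$ and $w_i^*$ are fixed before $r_i$ is drawn. Distinct polynomials of degree at most three agree at no more than three points, so the expected mass of this set is at most $\mathbb E[\alpha_i]+3/q$.

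Summing over the links gives
$$1\le(k+1)\mathbb E[\Delta]+\frac{3d}{q}\le(k+1)\mathbb E[\Delta]+\frac12,$$
which proves the theorem.

## Appendix C: Proof of Theorem 3

Take the game of Theorem 2 and add $\Sigma_1,\dots,\Sigma_k$ as tests, which does not change $\Delta$. Let $\sigma$ be the total number of symbols and $J$ the number of tests. For an integer $M$ chosen below, set
$$\eta=\frac1{4(k+1)(k^2+1)},\qquad P=4\sigma^2M^2,\qquad\theta=WM.$$
Repeated arrivals will enforce a random test, and a saturating stream will make any leftover backlog costly. These two ingredients come from the online lower bounds of [3], [4].

*1) The instance.* Each symbol has a group of $MW$ devices, and there are $PW$ further devices. A device has rate $\theta$ in the rounds in which it is *active*, and rate zero otherwise. Let $t_i=1+(i-1)M$ and $t^\circ=t_{k+1}+(\sigma-1)M$.

- In round $t_i$, $i\le k$, all groups of $\Sigma_i$ are active. If $i\ge2$, the scenario is a uniform coin $r_{i-1}$, and the groups of $R_{i-1}\setminus\{r_{i-1}\}$ are also active.
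- In round $t_{k+1}$, the scenario is a uniform test $Q$, and the groups of all symbols outside $Q$ are active.
- In each of the rounds $t^\circ+1,\dots,t^\circ+P$, a fixed set of $W$ further devices is active. These sets are disjoint.

There are no other arrivals. Every device is active at most twice, and
$$U\le5\sigma^2M^2W,\qquad t^\circ\le2\sigma M,\qquad PW\theta\le\Lambda\le2PW\theta.$$

*2) True formulas.* In rounds $t_i+1,\dots,t_{i+1}$, serve the group of the honest move $w_i^*$. The test $Q$ contains a played symbol or a drawn coin. The group of that symbol is empty at the end of round $t_{k+1}$. Serve the other $\sigma-1$ groups by round $t^\circ$, and serve each further device in the round in which it is active. This gives
$$C^*\le2\sigma MW\theta\,t^\circ+PW\theta\le2\Lambda.$$

*3) False formulas.* Fix any causal policy. Call a device *dirty* at the end of a round if it has been active and has not been scheduled in or after its last active round. Otherwise, call it *clean*. Let $\hat y_a$ be the clean fraction of group $a$ at the end of round $t_{k+1}-1$, and let
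$$\hat\Delta=\max_{Q\in\mathcal Q}(1-\hat y(Q))^+.$$

We extract a strategy for the game. Measure devices and transmissions in units of $MW$, so that *zone* $i$, the rounds $t_i,\dots,t_{i+1}-1$, has capacity one. For $a\in\Sigma_i$, let $\tilde y_a$ be the fraction of group $a$ scheduled in zone $i$. Then $\tilde y(\Sigma_i)\le1$. Add the missing mass to a fixed symbol of $\Sigma_i$ to obtain move $i$ of a strategy $y$. This move is determined before $r_i$ is drawn, so the strategy is admissible.

Since each $\Sigma_j$ is a test, $\hat y(\Sigma_j)\ge1-\hat\Delta$. The groups of $\Sigma_j$ can be cleaned only in zones $j,\dots,k$. Hence, the groups of $\Sigma_{i+1},\dots,\Sigma_k$ use at least $(k-i)(1-\hat\Delta)$ of the $k-i$ units after zone $i$. At most $(k-i)\hat\Delta$ of those units go to $\Sigma_i$, and so
$$\tilde y(\Sigma_i)\ge1-k\hat\Delta.$$

It follows that at most $k^2\hat\Delta$ units of transmissions in the $k$ zones are not counted in $\tilde y$. Every clean device of a group belongs to a drawn coin, is counted in $\tilde y$, or received one of these other transmissions. Thus, $\hat y(Q)\le y(Q)+k^2\hat\Delta$ for every test, and $\Delta\le(k^2+1)\hat\Delta$. Theorem 2 gives $\mathbb E[\hat\Delta]\ge2\eta$. Since $\hat\Delta\le1$, we obtain $\mathbb P[\hat\Delta\ge\eta]\ge\eta$.

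The random test is independent of $\hat y$. With probability at least $\eta/J$, it therefore satisfies $\hat y(Q)\le1-\eta$. In that case, $(\sigma-\hat y(Q))MW\ge(\sigma-1+\eta)MW$ devices need an upload in or after round $t_{k+1}$. Rounds $t_{k+1},\dots,t^\circ$ provide only $((\sigma-1)M+1)W$ uploads.

Let $\mathcal E$ be the event that at least $(\eta M-1)W$ devices are dirty at the end of round $t^\circ$. We have shown that, for a false formula, every causal policy has
$$\mathbb P[\mathcal E]\ge\eta/J.\tag{9}$$

*4) The cost of $\mathcal E$.* This step holds for both true and false formulas. Each of the next $P$ rounds activates $W$ new devices and serves at most $W$ devices. On $\mathcal E$, at least $(\eta M-1)W$ devices are thus dirty at the end of each of these rounds.

By the Poisson lower-tail bound, every activation brings at least $\theta/2$ samples, except on an event of probability at most $2Ue^{-\theta/8}$. Choose $M$ so that
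$$2Ue^{-\theta/8}\le\frac{\eta}{4J},\qquad\frac{\eta(\eta M-1)}{16J}>2(5\sigma^2M^2)^{1/2-\zeta}.$$
For fixed $\zeta$, a value polynomial in the size of the formula suffices. Every policy with $\mathbb P[\mathcal E]\ge\eta/(2J)$ then has
$$C(\pi)\ge\frac{\eta}{4J}\cdot\frac\theta2(\eta M-1)WP>2(U/W)^{1/2-\zeta}\Lambda.\tag{10}$$
Together with step 2 and (9), this proves the first claim.

*5) Efficient schedulers.* Suppose that an efficient scheduler has ratio $(U/W)^{1/2-\zeta}$. For a true formula, step 2 and (10) force $\mathbb P[\mathcal E]<\eta/(2J)$. For a false formula, (9) holds.

Simulating the first $t^\circ$ rounds $O(J^2/\eta^2)$ times distinguishes these cases with bounded error. This takes polynomial time, since Poisson variables of polynomial mean can be sampled efficiently with exponentially small total variation error. Hence, PSPACE ⊆ BPP, which proves the second claim.
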